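# A Short Proof of the Optimal Reinforcement Strategy in General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resources placed before a conflict can be observed, and an opponent can plan around them. Paarporn, Chandan, Alizadeh, and Marden studied this effect in a two-stage General Lotto game with common battlefield values, in which one player publicly pre-allocates reinforcements. They found the subgame-perfect equilibrium payoffs and showed that reinforcing in proportion to the values is optimal. We give a short proof of their theorem from two affine bounds and one quadratic equation. The key is a strategy for the opponent whose cost and guarantee depend only on the total amount of reinforcement. We also give an elementary proof that an equilibrium exists, provided that the reinforcing player has a positive real-time budget or that ties go to the opponent.

## I. Introduction

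A defender often builds part of its protection in plain view and holds the rest back until it is attacked. Because the attacker can adapt to the visible part, choosing where to build seems to require solving a different game for every placement.

Paarporn, Chandan, Alizadeh, and Marden [1] model this decision as a two-stage General Lotto game. Player $A$ first distributes $P$ *pre-allocated* resources over a set of battlefields. Players $A$ and $B$ then compete with randomized *real-time* resources. The main theorem of [1] gives the equilibrium payoffs in closed form and identifies the proportional pre-allocation as optimal.

The proof in [1] uses backward induction. It takes from Vu and Loiseau [2] a nonlinear system describing the second-stage equilibrium, and solves it for each partition of the battlefields into two regimes. It then maximizes a non-concave payoff over the simplex of pre-allocations by examining derivatives, critical points, and boundary points.

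**Contributions:** We prove the theorem (Theorem 3.1 below) without this optimization. With a fixed probability, let player $B$ match the pre-allocation on every battlefield and add a uniform random amount scaled by the battlefield's value. Matching costs $P$ wherever the reinforcements are, and it cancels their effect. One estimate therefore covers all pre-allocations. A second estimate shows that the proportional pre-allocation attains the resulting bound.

The argument uses no result from the Lotto literature. For completeness, Appendix A proves the existence of second-stage equilibria, which [1] takes from [2]. It assumes that $A$ has a positive real-time budget or that ties go to $B$, and some such assumption is necessary (Remark 3.1). Appendix B, which the theorem does not need, finds all optimal pre-allocations when $A$'s real-time budget is positive.

**Related works:** The closest work is [1] and its conference version [3]. The theorem is restated in the survey [4], and we know of no earlier proof for several battlefields by a different method.

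The ingredients used here are standard. Uniform distributions, possibly with an atom at zero, and the affine bounds they give underlie the solution of the classical General Lotto game [5]–[8]. Matching upper and lower bounds are also used for multi-resource games in [9]. Uniform distributions shifted by a head start occur in all-pay auctions [10] and in Lotto games with favoritism [2]. For a single battlefield, our strategies are the known equilibrium strategies, which appear in the same one-parameter form in [11, Lemma 3.1]. What we add is to use the shifted strategy with the *same parameters against every pre-allocation*, including those against which it is not an equilibrium strategy.

## II. Problem formulation

We recall the game $\text{GL-P}(P,R_A,R_B,\boldsymbol w)$ of [1]. The battlefields $b=1,\dots,n$ have values $w_b>0$ with $\sum_b w_b=1$. The budgets satisfy $P,R_A\ge0$ and $R_B>0$.

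– *Stage 1:* Player $A$ publicly chooses $\boldsymbol p\in\Delta_n(P):=\{\boldsymbol p\in\mathbb R_+^n:\sum_b p_b=P\}$.

– *Stage 2:* The players simultaneously choose distributions $F_A,F_B$ on $\mathbb R^n_+$. Their allocations $\boldsymbol x\sim F_A$ and $\boldsymbol y\sim F_B$ are independent and must satisfy $\mathbb E\sum_b x_b\le R_A$ and $\mathbb E\sum_b y_b\le R_B$.

The value $w_b$ goes to $A$ if $p_b+x_b>y_b$ and to $B$ if $p_b+x_b<y_b$. In a tie, $A$ receives a fixed fraction $\tau\in[0,1]$ of it and $B$ receives the rest. We write $U_i(\boldsymbol p,F_A,F_B)$ for the expected payoff of player $i$, so that $U_A+U_B=1$. As in [1], the relative quality $q$ of $B$'s resources is set to $1$. For general $q$, replace $R_B$ by $qR_B$.

**Definition 2.1.** A *subgame-perfect equilibrium* (SPE) consists of a Stage 2 Nash equilibrium for every $\boldsymbol p\in\Delta_n(P)$, together with a pre-allocation that maximizes $A$'s resulting payoff. Such a maximizer is an *SPE pre-allocation*.

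## III. Equilibrium characterizations

### A. Main result

**Theorem 3.1** (cf. [1, Theorem 3.1]). *Let $P,R_A\ge0$, $R_B>0$, and $\tau\in[0,1]$. In every SPE, player $A$ receives $V$ and player $B$ receives $1-V$, where $V$ is as follows.*

1. *If $R_A>0$, and either $R_B\le P$, or $R_B>P$ and $R_A\ge\frac{2(R_B-P)^2}{P+2(R_B-P)}$, then*
$$V=1-\frac{R_B}{2R_A}\left(\frac{R_A+\sqrt{R_A(R_A+2P)}}{P+R_A+\sqrt{R_A(R_A+2P)}}\right)^2 .$$

2. *If $R_B>P$ and $0<R_A<\frac{2(R_B-P)^2}{P+2(R_B-P)}$, then*
$$V=\frac{R_A}{2(R_B-P)} .$$

3. *If $R_A=0$, then $V=1-\min\{R_B/P,1\}$, where $R_B/0:=\infty$.*

*Whenever an SPE exists, $\boldsymbol p^*=P\boldsymbol w$ is an SPE pre-allocation. An SPE exists if $R_A>0$, and also if $R_A=0$ and $\tau=0$.*

**Proof approach and outline:** We give each player a strategy depending on one common length $L$.

**Part 1** bounds $B$'s payoff from below at every pre-allocation.

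**Part 2** bounds it from above at $\boldsymbol p^*$.

**Part 3** chooses $L$ so that the bounds coincide.

### B. Proof of Theorem 3.1

For $L>0$, set
$$\alpha:=\frac{2R_A}{L},\qquad \beta:=\frac{R_B}{P+L/2},\qquad \gamma:=1-\frac{\alpha(P+L)}{L}.$$
Call $L$ *admissible* if $\beta\le1$ and $\gamma\ge0$. The second condition implies $\alpha\le1$. For admissible $L$, each player privately draws $\xi$ uniformly from $[0,L]$ and plays as follows.

- Strategy $G_A$: with probability $\alpha$, send $w_b\xi$ to every battlefield $b$. Otherwise send nothing.
- Strategy $G_B(\boldsymbol p)$: with probability $\beta$, send $p_b+w_b\xi$ to every battlefield $b$. Otherwise send nothing.

The expected costs are $\alpha L/2=R_A$ and $\beta(P+L/2)=R_B$, so both strategies are feasible.

**Part 1:** Player $B$ has a guarantee that does not depend on $\boldsymbol p$.

**Lemma 3.1.** *For admissible $L$, every $\boldsymbol p\in\Delta_n(P)$, and every feasible $F_A$,*
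$$U_B(\boldsymbol p,F_A,G_B(\boldsymbol p))\ge\beta\left(1-\frac{R_A}{L}\right).\tag{1}$$

*Proof.* If $A$ sends $x_b$ to battlefield $b$, then $B$ wins it outright with probability at least
$$\beta\Pr(w_b\xi>x_b)\ge\beta\left(1-\frac{x_b}{w_bL}\right).$$
Multiply by $w_b$, sum over $b$, and use $\mathbb E\sum_b x_b\le R_A$. ∎

**Part 2:** The proportional pre-allocation limits what $B$ can obtain.

**Lemma 3.2.** *For admissible $L$ and every feasible $F_B$,*
$$U_B(\boldsymbol p^*,G_A,F_B)\le\gamma+\frac{\alpha R_B}{L}.\tag{2}$$

*Proof.* Suppose $B$ sends $y_b=w_bz$ to battlefield $b$. If $z\ge P$, it wins or ties with probability at most
$$1-\alpha+\alpha\,\frac{z-P}{L}=\gamma+\frac{\alpha z}{L}.$$
If $z<P$, it loses for certain, and the same bound holds because $\gamma\ge0$. Multiply by $w_b$, sum over $b$, and use $\mathbb E\sum_b y_b\le R_B$. ∎

**Part 3:** Substituting $R_A=\alpha L/2$ and $R_B=\beta(P+L/2)$, the gap between the two bounds is
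$$\gamma+\frac{\alpha R_B}{L}-\beta\left(1-\frac{R_A}{L}\right)=(1-\beta)\,\gamma .\tag{3}$$
It vanishes as soon as either admissibility condition is tight. For $L>0$, these conditions read
$$\begin{aligned}\gamma\ge0&\iff L^2\ge2R_A(P+L)\iff L\ge L_1:=R_A+\sqrt{R_A(R_A+2P)},\\ \beta\le1&\iff L\ge L_2:=2(R_B-P).\end{aligned}$$

*Proof of Theorem 3.1.* Suppose first that $R_A>0$, and take the smallest admissible length, $L=\max\{L_1,L_2\}$. By (3), the bounds (1) and (2) coincide. We have $L_2>L_1$ exactly when $L_2>0$ and $L_2^2>2R_A(P+L_2)$, which is the condition of item 2.

**Case 1 ($L=L_1$):** Here $\gamma=0$ and $L^2=2R_A(P+L)$. By (2), the common bound is
$$\frac{R_B}{P+L}=\frac{R_B}{2R_A}\left(\frac{L}{P+L}\right)^2=1-V.$$

**Case 2 ($L=L_2>L_1$):** Here $\beta=1$. By (1), the common bound is $1-R_A/L_2=1-V$.

**Case 3 ($R_A=0$):** Every $L>\max\{0,L_2\}$ is now admissible. As $L$ decreases to this threshold, the bound (1) tends to $\min\{R_B/P,1\}=1-V$. At $\boldsymbol p^*$, player $B$ must send at least $w_bP$ to obtain any of the value $w_b$, so its payoff is at most $\min\{R_B/P,1\}$.

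In all cases, therefore, for every $\boldsymbol p\in\Delta_n(P)$,
$$\sup_{F_B}\inf_{F_A}U_B(\boldsymbol p,F_A,F_B)\ \ge\ 1-V\ \ge\ \inf_{F_A}\sup_{F_B}U_B(\boldsymbol p^*,F_A,F_B).\tag{4}$$
A Nash equilibrium gives each player at least what that player can guarantee. So $A$ receives at most $V$ in any equilibrium of any subgame, and exactly $V$ at $\boldsymbol p^*$. Hence every SPE has payoffs $(V,1-V)$, and $\boldsymbol p^*$ is an optimal Stage 1 choice. For existence, it remains only to supply a Nash equilibrium in each subgame, which is done in Appendix A. ∎

**Remark 3.1.** The tie rule affects existence in item 3. Suppose $R_A=0$, $R_B\le P$, and $\tau>0$. At $\boldsymbol p^*$, sending $y_b>0$ earns $B$ strictly less than $y_b/P$, and sending nothing earns nothing. Thus $B$ can approach the payoff $R_B/P$ but cannot attain it, and no exact SPE exists. Even then, (4) shows that the subgame at $\boldsymbol p^*$ has value $V$ for $A$ and that no pre-allocation guarantees more.

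## IV. Conclusion

By matching the reinforcements, player $B$ can treat them as a single entry cost $P$, regardless of their placement. Under the proportional pre-allocation, $B$ can do no better than this. These two facts give both the equilibrium payoffs of [1] and the optimality of $P\boldsymbol w$, without computing the payoff at any other pre-allocation.

## Appendix

### A. Existence of Stage 2 equilibria

Fix $\boldsymbol p\in\Delta_n(P)$. Write $r_b:=p_b/w_b$ and $t^+:=\max\{t,0\}$.

Suppose $R_A=0$ and $\tau=0$. Player $A$ has only one strategy. For $B$, the least cost of winning each battlefield $b$ with probability $\beta_b$ is $\sum_b\beta_bp_b$, attained by sending either $p_b$ or $0$. A best response exists because $\sum_b w_b\beta_b$ has a maximum on the compact set $\{\boldsymbol\beta\in[0,1]^n:\sum_b\beta_bp_b\le R_B\}$.

Now suppose $R_A>0$. We use the distributions of Vu and Loiseau [2] in different coordinates. They treat two-sided favoritism by a topological argument in the plane. In the one-sided setting, the intermediate value theorem is enough. For $s,k>0$, set
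$$\alpha_b:=\min\{s,(1-r_b/k)^+\},\qquad\beta_b:=\alpha_b/s,\qquad\gamma_b:=1-\alpha_b-r_b/k.$$
On battlefield $b$, each player privately draws $\xi_b$ uniformly from $[0,k\alpha_b]$. Under the strategy $H_A$, player $A$ sends $w_b\xi_b$ with probability $\alpha_b$. Under $H_B$, player $B$ sends $p_b+w_b\xi_b$ with probability $\beta_b$. Otherwise they send nothing.

*Meeting the budgets.* We need
$$\frac k2\sum_b w_b\alpha_b^2=R_A,\qquad \sum_b w_b\beta_b\left(r_b+\frac{k\alpha_b}{2}\right)=R_B.\tag{5}$$
The left side of the first equation is continuous in $(s,k)$. For fixed $s$, it runs from $0$ to $\infty$ as $k$ does, and it is strictly increasing wherever it is positive. So this equation has a unique root $k(s)$. The root is continuous in $s$, because the strict inequalities at $k(s)\pm\varepsilon$ persist under small changes of $s$.

With $k=k(s)$, the second equation becomes
$$R_A+\sum_b p_b\alpha_b=sR_B.$$
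Its left side is continuous in $s$ and lies in $[R_A,R_A+P]$. Hence it has a solution $s\in[R_A/R_B,(R_A+P)/R_B]$.

*Verifying equilibrium.* We repeat the estimates of Lemmas 3.1 and 3.2. If $A$ sends $w_bz$ against $H_B$, then $B$ wins battlefield $b$ outright with probability at least $\beta_b-z/(sk)$. If $B$ sends $w_bz$ against $H_A$, it loses when $z<r_b$, and otherwise wins or ties with probability at most $1-\alpha_b+(z-r_b)/k$. In both cases, its probability of winning or tying is at most
$$\gamma_b^++z/k.\tag{6}$$
Thus $H_B$ secures $B$ at least $\sum_b w_b\beta_b-R_A/(sk)$, while $H_A$ holds $B$ to at most $\sum_b w_b\gamma_b^++R_B/k$. By (5),
$$\frac{R_A}{sk}+\frac{R_B}{k}=\sum_b w_b\beta_b(1-\gamma_b),$$
so the gap between these bounds is $\sum_b w_b(\gamma_b^+-\beta_b\gamma_b)$. Every term is zero, since $\gamma_b>0$ forces $\beta_b=1$ and $\gamma_b<0$ forces $\beta_b=0$. Hence $(H_A,H_B)$ is a Nash equilibrium for every $\tau$. ∎

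### B. The set of optimal pre-allocations

It is observed in [1] that, in item 2, the payoff is constant on a region containing $\boldsymbol p^*$. The equality cases of our estimates give the exact set of maximizers.

**Proposition B.1.** *Let $R_A>0$, and let $\alpha,\gamma$ correspond to $L=\max\{L_1,L_2\}$. Then $\boldsymbol p\in\Delta_n(P)$ is an SPE pre-allocation if and only if*
$$\max_b\frac{p_b}{w_b}\le\frac L\alpha-L=P+\frac{\gamma L}{\alpha}.\tag{7}$$
*In particular, $\boldsymbol p^*$ is the only SPE pre-allocation in item 1. In item 2 there are others whenever $n\ge2$ and $P>0$.*

*Proof.* If (7) holds, the numbers $1-\alpha(r_b+L)/L$ are nonnegative and have $\boldsymbol w$-weighted average $\gamma$. The proof of Lemma 3.2, with $r_b$ in place of $P$ on battlefield $b$, then gives (2) at $\boldsymbol p$. So $\boldsymbol p$ is optimal.

Conversely, let $\boldsymbol p$ be optimal. Then $H_A$ holds $B$ to $1-V$ through (6), while $G_B(\boldsymbol p)$ secures $1-V$ through Lemma 3.1. When these two strategies meet, both battlefield estimates must therefore be tight almost surely. The lower bound in the proof of Lemma 3.1 is negative for $x_b>w_bL$, so $k\alpha_b\le L$. The upper bound (6) exceeds $1$ for $z>r_b+k\alpha_b$, so $L\le k\alpha_b$. Hence $k\alpha_b=L$ for all $b$, and (5) gives $k=L/\alpha$. Since $\alpha_b>0$, we have $\alpha_b\le1-r_b/k$, that is, $r_b\le k-L$. This is (7).

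The last two claims follow because $\sum_b w_br_b=P$, while $\gamma=0$ in item 1 and $\gamma>0$ in item 2. ∎
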